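# Sorting Is Not All We Need: Optimal Index Ordering for Low-Rank Tensorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Permuting the entries of a tensor can bring it close to low rank. The EinSort analysis shows that $L=MN$ uniform samples, sorted into an $M\times N$ matrix, have a rank-3 approximation with squared Frobenius error $O(1)$. We determine the order of the smallest error over all $L!$ orderings. For $M\ge N$ and rank $3\le r\le NL^{-\varepsilon}$, it is $1/(rM\log L)$, and an explicit ordering attains it. Sorting followed by truncated SVD loses a factor of order exactly $\log L$. For Gaussian samples, the loss can be polynomial in $L$. We also obtain the optimal orders for CP, tensor-train and tensor-ring networks.

## 1 Introduction

Tensor decomposition is a standard way to shrink neural networks (Novikov et al., 2015). Its accuracy depends on the topology and the ranks, and also on where each number is placed in the tensor (Van Loan & Pitsianis, 1993; Gleich, 2024).

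EinSort (Koike-Akino et al., 2026) uses this last freedom by sorting the entries before decomposing them. Its main theoretical result, Lemma 2.1 of that paper, says that sorted i.i.d. uniform samples form a matrix that is asymptotically of rank at most 3. The proof approximates the matrix by its mean, with entrywise error $O_p(L^{-1/2})$. It leaves open how small the error can be, how it depends on the rank, and whether sorting is the right ordering. We answer all three questions up to constant factors.

We make four contributions: (1) We construct a *focused ordering* whose squared error at rank 3 is smaller than the EinSort bound by a factor of order $M\log L$, and extend it to larger ranks and non-uniform densities. (2) We prove a matching lower bound over all orderings, which applies to every tensor network topology. (3) We determine the error of sorting for these densities, and show that sorting is suboptimal. (4) We find the optimal error for Gaussian entries and for three standard tensor formats.

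## 2 Ordering tensors for compression

### 2.1 Tensor networks with a free permutation

Let $X=(X_1,\dots,X_L)$. An ordering $\pi$ places each $X_\ell$ in exactly one position of a tensor $\pi[X]$, and may depend on $X$. For a set $\mathcal T$ of tensors with $L$ entries, define

$$
\mathcal E^{\rm opt}(\mathcal T)=\min_\pi\ \inf_{Y\in\mathcal T}\ \|\pi[X]-Y\|_{\rm F}^2 .
$$

We write $\mathcal E_r^{\rm opt}$ when $\mathcal T$ is the set of $M\times N$ matrices of rank at most $r$. We write $\mathcal E_r^{\rm sort}$ for the corresponding error when $\pi$ is fixed to fill the matrix row by row in increasing order. This is the error of full sorting followed by truncated SVD.

A *network with $P$ parameters* is the image of a fixed polynomial map $\mathbb R^P\to\mathbb R^L$ of degree at most $L$. This includes every einsum expression with at most $L$ cores and $P$ core entries in total. Examples are the canonical polyadic (CP), tensor train (TT), tensor ring (TR), Tucker and PEPS formats. The parameters may have unlimited size and precision.

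### 2.2 Index ordering

A small example shows that sorting can miss structure:

$$
W_{\rm sort}=\begin{bmatrix}1&2\\2&3\\4&6\end{bmatrix},\qquad
W_\pi=\begin{bmatrix}1&2\\2&4\\3&6\end{bmatrix}.
$$

The entries are the same, but the ranks are 2 and 1. The rows of $W_\pi$ interleave, which sorting does not allow.

For random data, the interesting question is the rate, because mere convergence already holds at rank 1. Clip the sorted entries to $[-A,A]$ and replace each row by its first clipped entry. The replacement has squared error at most $4A^2N$. Letting $M\to\infty$ and then $A\to\infty$ gives $\mathcal E_1^{\rm sort}/L\to0$ in probability for every i.i.d. law with finite variance.

### 2.3 Theoretical analysis

Call a density $f$ on $[a,b]$ *$\kappa$-regular* if $\log f$ is Lipschitz with constant $\kappa/(b-a)$. The uniform density is the case $\kappa=0$. We write $A\lesssim_p B$ if $A/B$ is bounded in probability, and $A\asymp_p B$ if this holds in both directions.

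**Theorem 2.1 (Optimal ordering of matrices).** Fix $\varepsilon\in(0,1/2)$ and $\kappa\ge0$. Let $L=MN\to\infty$ with $M\ge N$ and $r\le NL^{-\varepsilon}$, and let $X_1,\dots,X_L$ be i.i.d.

(a) If their density is $\kappa$-regular on $[a,b]$ and $r\ge3$, then

$$
\mathcal E_r^{\rm opt}\asymp_p\frac{(b-a)^2}{rM\log L},\qquad
\mathcal E_r^{\rm sort}\asymp_p\frac{(b-a)^2}{rM}.
$$

(b) If they are standard Gaussian and $r\ge50\log_2L$, then

$$
\mathcal E_r^{\rm opt}\asymp_p\frac1{rM},\qquad
\mathcal E_r^{\rm sort}\gtrsim_p\frac1{r^2\log^2L}.
$$

**Theorem 2.2 (Optimal ordering of tensors).** Let $X_1,\dots,X_L$ be i.i.d. uniform on $[0,1]$, with $L\to\infty$.

(a) Every network $\mathcal T$ with $P\ge1$ parameters and $P\log L=o(L)$ satisfies
$$\mathcal E^{\rm opt}(\mathcal T)\gtrsim_p\frac1{P\log L}.$$

(b) Fix $d\ge3$ and $\varepsilon\in(0,1)$, and consider $d$ modes of size $n$, so that $L=n^d$. There is a constant $r_d$ such that, for ranks $r_d\le r\le n^{1-\varepsilon}$,

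$$
\mathcal E^{\rm opt}({\rm CP}_r)\asymp_p\frac1{nr\log n},\qquad
\mathcal E^{\rm opt}({\rm TT}_r)\asymp_p\mathcal E^{\rm opt}({\rm TR}_r)\asymp_p\frac1{nr^2\log n}.
$$

Appendix B contains the proofs. The lower bounds over all orderings count the rounded tensors that a network can produce, and show that none is likely to match the sample. The upper bounds come from the following construction.

### 2.4 Focused ordering

Within a row, sorted samples fluctuate around a straight line like a Brownian bridge. Reducing the squared error by a factor $k$ costs order $k$ linear coefficients, and hence rank of order $k$. The same reduction costs only $O(k)$ bits. A single coefficient can hold $k\asymp\log L$ bits, provided that a linear model can be made to read them.

We take $K\le4^k$ patterns, each consisting of $k$ points $\beta_{\tau,1},\dots,\beta_{\tau,k}$, and store all of them in a small fraction of the columns. On these columns, up to shift and scale, a row with coefficient $t\in\{1,\dots,K\}$ has the entries

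$$
\beta_{\tau,\sigma}+(t-\tau)\,\frac{wv}{q},\qquad v=1,\dots,q .
$$

This expression is affine in $t$. Pattern $\tau=t$ is *in focus*: it gives $q$ copies of each of its points. Every other pattern is *blurred* over a length of at least $w$, so it adds only a slowly varying background. The remaining columns form a linear ramp, whose offset and slope cancel this background.

Each row chooses $t$ to imitate the local fluctuation of the sample. The ordering then sends the $\ell$-th smallest sample to the position of the $\ell$-th smallest model value.

## 3 Comparison

Table 1 specializes the results to $n\times n$ matrices. For uniform data at rank 3, the root-mean-square error per entry falls from order $n^{-1}$ in the EinSort analysis to the optimal order $n^{-3/2}(\log n)^{-1/2}$. For Gaussian data at logarithmic rank, the squared error of sorting exceeds the optimum by a factor of order at least $n/\log^3n$.

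*Table 1. Squared Frobenius error in the rank ranges of Theorem 2.1.*

| Method | Uniform | Gaussian |
|---|---|---|
| Sorting and the mean matrix (Koike-Akino et al., 2026) | $O(1)$ | no proved rate |
| Sorting and rank-$r$ SVD | $\Theta(1/(rn))$ | $\Omega(1/(r^2\log^2n))$ |
| Focused ordering | $O(1/(rn\log n))$ | $O(1/(rn))$ |
| Every ordering | $\Omega(1/(rn\log n))$ | $\Omega(1/(rn))$ |

## 4 Conclusion

We found the optimal order of the low-rank approximation error when the entries of a random matrix may be permuted freely, and extended it to CP, TT and TR networks. Sorting does not attain the optimum for matrices. An ordering with interleaved rows does, and for regular densities it needs only rank 3.

## References

- Alon, N., Frankl, P., and Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- Berger, T. Information rates of Wiener processes. *IEEE Trans. Inf. Theory*, 16, 1970.
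- Bobkov, S. and Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261, 2019.
- David, H. A. and Nagaraja, H. N. *Order Statistics*. Wiley, 2004.
- Falconer, K. J. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 53, 1986.
- Gleich, D. F. Better than best low-rank approximation with the singular value decomposition. arXiv:2402.18427, 2024.
- Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
- Koike-Akino, T., Liu, J., and Wang, Y. EinSort: Sorting is all we need for tensorizing LLM. arXiv:2606.08565, 2026.
- Lindley, D. V. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48, 1952.
- Luschgy, H. and Pagès, G. Functional quantization of Gaussian processes. *J. Funct. Anal.*, 196, 2002.
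- Novikov, A., Podoprikhin, D., Osokin, A., and Vetrov, D. Tensorizing neural networks. *NeurIPS*, 2015.
- Oseledets, I. V. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.
- Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.
- Tsakiris, M. C. Ladder matrix recovery from permutations. arXiv:2207.10864, 2022.
- Van Loan, C. F. and Pitsianis, N. Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 1993.
- Varshney, L. R. and Goyal, V. K. Benefiting from disorder: Source coding for unordered data. arXiv:0708.2310, 2007.
- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

## Appendix A. Related work

### A.1 Reordering before decomposition

The closest work is Koike-Akino et al. (2026), from which we take the model. They also analyze row-wise sorting and give a heuristic for full sorting of non-uniform data. Van Loan & Pitsianis (1993) and Gleich (2024) use structured rearrangements, such as tiles and diagonals. Tsakiris (2022) studies how permuting entries changes the exact rank of a generic low-rank matrix. We know of no earlier result that determines the error of the best ordering of random data.

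### A.2 Coding of order statistics

Varshney & Goyal (2007) study lossy coding of unordered samples. Their zero-rate code is the vector of expected order statistics, which is also the EinSort approximant. It is classical that $k$ bits describe a Brownian path with squared error of order $1/k$ (Berger, 1970; Luschgy & Pagès, 2002), and this is what suggests our logarithm. Bobkov & Ledoux (2019) treat the relation between matching costs and distribution functions on the line. We use an elementary instance of it.

### A.3 Proof techniques

Focusing is inspired by the "digital sundial" of Falconer (1986), a set with prescribed projections in different directions. We choose patterns by a running maximum, as in the queue of Lindley (1952). Counting sign patterns to bound approximation error is due to Warren (1968), and Alon et al. (1985) counted sign patterns of low-rank matrices.

## Appendix B. Theoretical analysis

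Positive constants $c,C$ may change from line to line and depend only on $\kappa,\varepsilon,d$, unless stated otherwise. We write $[n]=\{1,\dots,n\}$.

### B.1 Order statistics

Let $Q$ be the quantile function. Write $X_{(\ell)}=Q(U_{(\ell)})$, where $U_{(1)}<\dots<U_{(L)}$ are uniform order statistics, $U_{(0)}=0$ and $U_{(L+1)}=1$. We use three facts, the first two from David & Nagaraja (2004).

**(O1)** For $1\le s\le L$, the spacing $U_{(\ell+s)}-U_{(\ell)}$ has law ${\rm Beta}(s,L+1-s)$. Its mean is $s/(L+1)$, its variance is at most $s/L^2$, and its $p$-th moment is at most $p!\,(s/L)^p$.

**(O2)** Given the order statistics at some fixed ranks, the samples between consecutive given values are sorted i.i.d. samples from the restricted density. Different gaps are independent.

**(O3)** With probability tending to one, every spacing with $s\ge L^{\varepsilon/2}$ lies in $[s/(2L),\,2s/L]$. This follows from (O1), the binomial Chernoff bound and a union bound.

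A $\kappa$-regular density stays $\kappa$-regular when restricted to a subinterval. On $[0,1]$ it satisfies $e^{-\kappa}\le Q'\le e^\kappa$, and $Q'$ is Lipschitz with constant $\kappa e^{2\kappa}$.

### B.2 Focused ordering at rank three

**Lemma B.1 (Rank-three construction).** Let $k\ge1$ be an integer with $2^{72k}\le\min(M,N)$. There are vectors $\alpha,\gamma\in\mathbb R^N$, depending only on $N$ and $k$, with the following property. For $MN$ i.i.d. samples from a $\kappa$-regular density on $[a,b]$, there are an ordering $\pi$ and a matrix $Y$ with all rows in ${\rm span}(1_N,\alpha,\gamma)$ such that

$$
\mathbb E\|\pi[X]-Y\|_{\rm F}^2\le C(b-a)^2\Big(\frac1{Mk}+\frac{\kappa^2N}{M^3}\Big).
$$

*Proof.* Rescale to $[0,1]$. Steps 1–7 treat uniform samples. Set

$$
K=\binom{2k-1}{k},\quad w=Kk,\quad R=Kw,\quad q=\big\lceil\sqrt{N/k}\,\big\rceil,\quad G=wq,\quad N'=N-G .
$$

Since $w\le8^k$, we have

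$$
w^{24}\le\min(M,N),\qquad k\le w\le R\le w^2,\qquad N^{23/48}\le q\le2\sqrt N. \tag{1}
$$

We use (1), together with $\min(M,N)\ge2^{72}$, for all size comparisons below.

**Step 1: Normalization.** Index rows by $i=0,\dots,M-1$. Put $T_i=U_{(Ni)}$ for $0\le i\le M$, and $\Delta_i=T_{i+1}-T_i$. Define the affine maps $\varphi_i(x)=T_i+\Delta_i(x-i)$, and let $\varphi$ equal $\varphi_i$ on $[i,i+1]$.

The normalized samples are $z_\ell=\varphi^{-1}(U_{(\ell)})$. By (O2), each *window* $(i,i+1]$ contains its right endpoint and $N-1$ independent uniform points. Moreover, $(z_\ell)$ is independent of $(T_i)$.

The *counting function* of a multiset gives the number of its points that are at most $x$. Let $H$ be that of $(z_\ell)$, and put $D(x)=H(x)-Nx$. Then $D$ vanishes at the integers of $[0,M]$.

**Step 2: Columns.** There are $K$ multisets of $k$ points from $\{1/k,2/k,\dots,1\}$. List them as patterns $(\beta_{\tau,\sigma})_{\sigma\in[k]}$ for $\tau\in[K]$. Use $N'$ *ramp columns* $j\in[N']$, with $\alpha_j=j/N'$ and $\gamma_j=0$. Use $G$ *coding columns* $j=(\tau,\sigma,v)\in[K]\times[k]\times[q]$, with

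$$
\alpha_j=\beta_{\tau,\sigma}-\tau wv/q,\qquad \gamma_j=wv/q .
$$

Set $t_i=K$ for $i<R$ and $t_i=1$ for $i\ge M-R$. These are the $2R\le M$ *boundary rows*. The other $t_i\in[K]$ are chosen in Step 5, and Steps 3 and 4 hold for every choice. On the coding columns, define the model points

$$
y_{ij}=i+\alpha_j+t_i\gamma_j=i+\beta_{\tau,\sigma}+(t_i-\tau)wv/q .
$$

They lie in $(i-R,\,i+1+R]$. By the choice of $t_i$ in the boundary rows, they also lie in $(0,M]$.

Let $A$ count the focused points, those with $\tau=t_i$, over all rows. Let $\Gamma$ count the blurred points, those with $\tau\ne t_i$. Note that $A(i)=kqi$ at integers.

**Step 3: The blurred points.** Each triple $(i,\tau,\sigma)$ with $\nu=t_i-\tau\ne0$ gives $q$ equally spaced points in the interval between $i+\beta_{\tau,\sigma}$ and $i+\beta_{\tau,\sigma}+\nu w$. Replace them by mass $q$ spread uniformly over that interval. Its density is at most $q/w$.

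Let $\tilde\Gamma$ be the cumulative function of the total spread mass. It is continuous and piecewise linear, with $\tilde\Gamma(0)=0$ and $\tilde\Gamma(M)=M(w-k)q$. Any $x$ lies in at most $(2R+2)w\le4Rw$ of the intervals. Each of these changes the count at $x$ by at most one, and the other intervals do not change it. Hence

$$
|\Gamma-\tilde\Gamma|\le4Rw\le q,\qquad 0\le\tilde\Gamma'\le4Rq. \tag{2}
$$

Next we count interval endpoints in a window $(n,n+1]$. An endpoint $i+\beta_{\tau,\sigma}$ lies there only if $i=n$, which gives at most $w$ endpoints. An endpoint $i+\beta_{\tau,\sigma}+\nu w$ lies there only if $i=n-\nu w$. There are fewer than $2K$ values of $\nu$. Each determines $i$ and then $\tau=t_i-\nu$, leaving $k$ values of $\sigma$. So there are at most $3w$ endpoints in all, and

$$
\text{the jumps of }\tilde\Gamma'\text{ in any window have total absolute size at most }3q. \tag{3}
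$$

**Step 4: The ramp.** Define $\Psi(x)=(N-kq)x-\tilde\Gamma(x)$. Then $\Psi(0)=0$ and $\Psi(M)=MN'$. By (1) and (2), $N/2\le\Psi'\le N$. Put $x_i=\Psi^{-1}(iN')$ and $s_i=x_{i+1}-x_i$. On the ramp columns, define

$$
y_{ij}=x_i+s_i\alpha_j .
$$

Since $s_i\le2N'/N\le2$, the ramp points cut $[0,M]$ into gaps of length at most $2/N$.

On $[x_i,x_{i+1}]$, their counting function is within one of the chord of $\Psi$. The interior of this interval meets at most three windows. By (3), $\Psi'$ varies there by at most $9q$, so the chord is within $18q$ of $\Psi$. Adding $A$ and $\Gamma$ and using (2), the counting function $\hat H$ of all $L$ model points satisfies

$$
\hat H(x)=Nx+A(x)-kqx+O(q)\qquad(0\le x\le M). \tag{4}
$$

We also need to locate the $x_i$. Rows $i'<i-R$ have all their blurred mass in $[0,i]$, and rows $i'\ge i+R$ have none there. Thus $|\Psi(i)-iN'|=|i(w-k)q-\tilde\Gamma(i)|\le RG$, and

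$$
|x_i-i|\le\delta:=2RG/N\le4w^3/\sqrt N\le1. \tag{5}
$$

**Step 5: Choosing the patterns.** Fix a non-boundary row $i$. For $h=0,\dots,k$, put

$$
W_h=h+\frac{D(i+h/k)}q,\qquad m_h=\min\Big\{k,\ \Big\lfloor\max_{0\le g\le h}W_g\Big\rfloor\Big\}.
$$

Since $W_0=0$ and $W_k=k$, we have $0=m_0\le\dots\le m_k=k$. Let $t_i$ index the pattern that has $m_h-m_{h-1}$ copies of $h/k$ for each $h\in[k]$.

For $x\in[i+h/k,\,i+(h+1)/k)$ with $h<k$, we then have $A(x)=q(ki+m_h)$. So (4) gives

$$
H(x)-\hat H(x)=D(x)-D(i+h/k)+q(W_h-m_h)+O(q). \tag{6}
$$

The definition of $m_h$ also gives

$$
|W_h-m_h|\le1+\max_{0\le g\le h}(W_g-W_h)+(W_h-W_k)_+ . \tag{7}
$$

Label the $N-1$ interior points of the window in random order, so that they are i.i.d. Condition on the position $z$ of one of them. This fixes the index $h$ in (6) for $x=z$.

For $i\le x<x'\le i+1$, the increment $D(x')-D(x)$ is now within 2 of a centered ${\rm Bin}(N-2,\,x'-x)$ variable. The eighth central moment of a binomial with mean $\mu$ is at most $C(1+\mu)^4$. As $q^2\ge N/k$, it follows that

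$$
\mathbb E\big[\,|D(x')-D(x)|^8\mid z\big]\le Cq^8s^4\qquad\text{if }x'-x\le s/k\text{ and }s\ge1. \tag{8}
$$

Consequently $W_g-W_{g+s}=\xi-s$, where $\mathbb E[\xi^8\mid z]\le Cs^4$. Since $(\xi-s)_+^2\le\xi^8/s^6$,

$$
\mathbb E\big[(W_g-W_{g+s})_+^2\mid z\big]\le C/s^2 .
$$

Bound the squared maximum in (7) by the sum of the squared positive parts. Since $\sum_s s^{-2}<\infty$, we get $\mathbb E[(W_h-m_h)^2\mid z]\le C$. By (6) and (8), $\mathbb E(H-\hat H)(z)^2\le Cq^2$.

At the right endpoint of any window, the same bound follows directly from (4). In a boundary window, $|A(z)-kqz|\le kq$, and (8) gives $\mathbb ED(z)^2\le Ckq^2$. The bound there is therefore $Ck^2q^2$. Since $Rk^2\le M$,

$$
\mathbb E\sum_{\ell=1}^L(H-\hat H)(z_\ell)^2\le CLq^2. \tag{9}
$$

**Step 6: Matching.** Sort the model points as $y_{(1)}\le\dots\le y_{(L)}$, breaking ties by position. Let $\pi$ place the $\ell$-th smallest sample at the position of $y_{(\ell)}$. Write $z_{ij}$ for the normalized sample placed at $(i,j)$.

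Since $H(z_\ell)=\ell$, at most $|(H-\hat H)(z_\ell)|$ model points lie strictly between $z_\ell$ and $y_{(\ell)}$. The ramp gaps are at most $2/N$, so

$$
|z_\ell-y_{(\ell)}|\le\frac2N\big(1+|(H-\hat H)(z_\ell)|\big).
$$

With (9), this yields

$$
\mathbb E\sum_{i,j}(z_{ij}-y_{ij})^2\le\frac{CLq^2}{N^2}\le\frac{CM}k. \tag{10}
$$

**Step 7: Rank three.** On all columns, define

$$
y'_{ij}=x_i+s_i(\alpha_j+t_i\gamma_j),\qquad Y_{ij}=\varphi_i(y'_{ij}).
$$

Every row of $Y$ lies in ${\rm span}(1_N,\alpha,\gamma)$. On ramp columns, $y'_{ij}=y_{ij}$. On coding columns, (5) gives $|y'_{ij}-y_{ij}|\le\delta+2\delta(R+1)\le5R\delta$. Split the error as

$$
\pi[X]_{ij}-Y_{ij}=\big[\varphi(z_{ij})-\varphi(y_{ij})\big]+\big[\varphi(y_{ij})-\varphi_i(y_{ij})\big]+\Delta_i(y_{ij}-y'_{ij}).
$$

The arrays $z,y,y'$ are independent of the slopes $\Delta_i$. By (O1), $\mathbb E\Delta_i^2\le2/M^2$ and $\mathbb E(\Delta_{i'}-\Delta_i)^2\le4/(NM^2)$. Integrating the slopes and applying Minkowski's inequality gives, for fixed $x,x'\in[0,M]$,

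$$
\mathbb E(\varphi(x)-\varphi(x'))^2\le\frac{2(x-x')^2}{M^2},\qquad
\mathbb E(\varphi(x)-\varphi_i(x))^2\le\frac{4\,{\rm dist}(x,[i,i+1])^2}{NM^2}.
$$

The distance from $y_{ij}$ to $[i,i+1]$ is at most $\delta$ on ramp columns and at most $R$ on coding columns. Using (10), and then (1) and (5),

$$
\mathbb E\|\pi[X]-Y\|_{\rm F}^2
\le\frac CM\Big(\frac1k+\delta^2+\frac{GR^2}N+GR^2\delta^2\Big)
\le\frac CM\Big(\frac1k+\frac{w^{11}}{\sqrt N}\Big)\le\frac C{Mk}.
$$

**Step 8: Regular densities.** Apply Steps 1–7 to the underlying uniform samples $U$. Replace $Y_{ij}$ by

$$
\tilde Y_{ij}=Q(T_i)+Q'(T_i)(Y_{ij}-T_i).
$$

The rows stay in the same span. Extend $Q$ to $\mathbb R$ by its tangent lines at 0 and 1. Taylor's formula gives

$$
|\pi[X]_{ij}-\tilde Y_{ij}|\le C|\pi[U]_{ij}-Y_{ij}|+C\kappa\,\Delta_i^2(y'_{ij}-i)^2 .
$$

Here $|y'_{ij}-i|$ is at most 2 on ramp columns and at most $7R$ on coding columns. Also $\mathbb E\Delta_i^4\le24/M^4$. The second term therefore contributes at most $C\kappa^2(N+GR^4)/M^3\le C\kappa^2N/M^3$ to the expected squared error. ∎

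In particular, for all $M\ge N\ge1$, samples from a $\kappa$-regular density satisfy

$$
\mathbb E\,\mathcal E_3^{\rm opt}\le\frac{C(b-a)^2}{M\log(2N)}. \tag{11}
$$

For $N\ge2^{72}$, take $k=\lfloor(\log_2N)/72\rfloor$. For smaller $N$, sort and replace each row by its first entry. By (O1), the expected error is at most $C(b-a)^2N/M$, which suffices because $N$ is bounded.

### B.3 Lower bound for every ordering

We use two published results.

- **Sign patterns** (Warren, 1968, in the form given by Goldberg & Jerrum, 1995). If $s\ge P$, then $s$ real polynomials of degree at most $D$ in $P$ variables take at most $(8eDs/P)^P$ sign vectors in $\{-,0,+\}^s$.
- **Densities of sums** (Rudelson & Vershynin, 2015, building on Rogozin and Ball). If $Z_1,\dots,Z_n$ are independent with densities bounded by $B$, then $n^{-1/2}\sum_jZ_j$ has density bounded by $\sqrt2B$.

**Lemma B.2 (Counting bound).** Let $\mathcal T$ be a network with $P\ge1$ parameters, and put $m=\lceil22P\log_2L\rceil$. Split an interval $I$ of length $\lambda$ into $m$ equal cells. Suppose that the sampling density satisfies $\sup f\le\Lambda\inf f$ on each cell. Suppose also that each cell has probability at least $p$, where $Lp\to\infty$. Then, for an absolute constant $c$ and with probability tending to one,

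$$
\mathcal E^{\rm opt}(\mathcal T)\ge\frac{c\lambda^2}{\Lambda^2m}.
$$

*Proof.* For large $L$ we have $P\le m\le1/p\le L$. For $Y\in\mathcal T$, clip the entries to $I$ and round them down to the grid that cuts $I$ into $L^2$ equal parts. Call the result $\psi(Y)$. It is determined by the signs of $L(L^2+1)$ polynomials of degree at most $L$. Hence the sorted vector of entries of $\psi(Y)$ belongs to a fixed set $\mathcal Y$ with

$$
|\mathcal Y|\le(16eL^4)^P\le L^{10P}.
$$

Each cell is empty with probability at most $e^{-Lp}$. By Markov's inequality, with probability tending to one the number $m'$ of occupied cells is at least $m/2$. Condition on the numbers of samples in each cell and on each side of $I$, and assume $m'\ge m/2$. This fixes the set $S_h$ of ranks in each occupied cell $h$.

Fix $y\in\mathcal Y$ and put

$$
\xi_h=|S_h|^{-1/2}\sum_{\ell\in S_h}(X_{(\ell)}-y_\ell).
$$

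These variables are independent. Each is a shifted normalized sum of i.i.d. variables with density at most $\Lambda m/\lambda$. With $\eta=\lambda/(48\Lambda m)$, the density bound gives $\Pr(|\xi_h|\le\eta)\le1/16$.

The probability that at least $m'/2$ of these events occur is at most $2^{m'}16^{-m'/2}\le2^{-m/2}\le L^{-11P}$. Take a union bound over $\mathcal Y$ and apply Cauchy–Schwarz. With conditional probability at least $1-1/L$, every $y\in\mathcal Y$ satisfies

$$
\sum_h\sum_{\ell\in S_h}(X_{(\ell)}-y_\ell)^2\ge\sum_h\xi_h^2\ge m\eta^2/4 .
$$

Clipping two vectors does not increase their Euclidean distance, and neither does sorting both. Rounding moves a vector by at most $\lambda L^{-3/2}$. So for large $L$, every $\pi$ and every $Y\in\mathcal T$ satisfy

$$
\|\pi[X]-Y\|_{\rm F}\ge\tfrac12\eta\sqrt m-\lambda L^{-3/2}\ge\tfrac14\eta\sqrt m .
$$

The last step uses $m\le L$, with $\Lambda$ fixed. ∎

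### B.4 The error of sorting

We prove the claims about $\mathcal E_r^{\rm sort}$ in Theorem 2.1, taking $[a,b]=[0,1]$ in part (a).

**Upper bound in (a).** Split the columns into $\rho=\lfloor r/2\rfloor$ intervals, each of length at most $n=2N/\rho$. This cuts each row into runs. In a run starting at rank $\ell$, approximate $X_{(\ell+j)}$ by $Q(U_{(\ell)})+Q'(U_{(\ell)})\,j/(L+1)$. The resulting matrix has rank at most $2\rho$.

By (O1), the expected squared error per entry is at most $C(n/L^2+n^4/L^4)$. Since $n/L=2/(\rho M)$ and $L\le M^2$, the total is at most $C/(rM)$.

**A common lower bound.** Choose $3r$ disjoint column intervals of length $S=\lfloor N/(3r)\rfloor$, and choose $M_0$ rows with $r/M_0\to0$. Condition on the first and last entries of the resulting $3rM_0$ runs. Suppose that every run spans a length in $[c\Delta,C\Delta]$, on which the density varies by a bounded factor. We claim that, with conditional probability tending to one,

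$$
\mathcal E_r^{\rm sort}\ge c\,rM_0\Delta^2. \tag{12}
$$

Let $B_{ih}$ be $(S-2)^{-1/2}$ times the sum of the interior entries of run $h$ in row $i$. The $M_0\times3r$ matrix $B$ arises from the sorted matrix by selecting rows and multiplying by a matrix with orthonormal columns. Writing $e_r(\cdot)$ for the squared Frobenius distance to rank at most $r$, we get $\mathcal E_r^{\rm sort}\ge e_r(B)$.

Let $B'$ be a conditionally independent copy of $B$, and put $Z=B-B'$. By (O2), the entries of $Z$ are independent and centered, with variances at least $c_0\Delta^2$ and fourth moments at most $C\Delta^4$. Thus $\mathbb EZ^\top Z\succeq c_0M_0\Delta^2I$. The matrix $F=Z^\top Z-\mathbb EZ^\top Z$ satisfies $\mathbb E\|F\|_{\rm F}^2\le Cr^2M_0\Delta^4$.

Since $e_{2r}(Z)$ is the sum of the $r$ smallest eigenvalues of $Z^\top Z$,

$$
e_{2r}(Z)\ge c_0rM_0\Delta^2-\sqrt r\,\|F\|_{\rm F}.
$$

By Markov's inequality, $e_{2r}(Z)\le c_0rM_0\Delta^2/2$ has probability at most $Cr/M_0$. On the other hand, $e_{2r}(Z)\le2e_r(B)+2e_r(B')$. Independence now gives

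$$
\Pr\big(e_r(B)\le c_0rM_0\Delta^2/8\big)^2\le Cr/M_0\to0,
$$

which proves (12).

**Lower bound in (a).** Take $M_0=M$. By (O3), the hypothesis of (12) holds with $\Delta=1/(rM)$, with probability tending to one. This gives $c/(rM)$.

**Lower bound in (b).** Write $\bar u=\min(u,1-u)$. The Gaussian quantile function obeys the standard estimates

$$
Q'(u)\asymp\frac1{\bar u\sqrt{\log(1/\bar u)}},\qquad |Q(u)|\le\sqrt{2\log(1/\bar u)}. \tag{13}
$$

Take $M_0=\lceil r\log L\rceil$ and the rows $M_0\le i<2M_0$. Since $r\le ML^{-\varepsilon}$, we have $\log(M/M_0)\asymp\log L$. On the event (O3), these rows have $u\asymp M_0/M$, and their runs have $u$-length of order $1/(rM)$.

By (13), the runs have length of order $\Delta=1/(rM_0\sqrt{\log L})$. The density varies on each by a factor at most $\exp(C\Delta\sqrt{\log L})\le C$. So (12) gives $c/(rM_0\log L)$, which has order $1/(r^2\log^2L)$. ∎

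### B.5 Proof of Theorem 2.1

It remains to bound $\mathcal E_r^{\rm opt}$. Matrices of rank at most $r$ form a network with $P=r(M+N)\le2rM\le2L^{1-\varepsilon}$ parameters. In Lemma B.2 we therefore have $m\asymp rM\log L$.

**Lower bounds.** For (a), take $I=[0,1]$, $\Lambda=e^\kappa$ and $p=e^{-\kappa}/m$. The lemma gives $c/(rM\log L)$.

For (b), take $I=[-\sqrt{\varepsilon\log L},\sqrt{\varepsilon\log L}]$. We may use $\Lambda=2$ for large $L$. Each cell has probability at least $p=cL^{-\varepsilon/2}/m$, and $Lp\to\infty$. Since $\lambda^2\asymp\log L$, the lemma gives $c/(rM)$.

**Upper bound in (a).** Split the columns into $\rho=\lfloor r/3\rfloor$ blocks of width $\lfloor N/\rho\rfloor$ or $\lceil N/\rho\rceil$. Assign consecutive order statistics to each block.

Condition on the two order statistics just outside a block, using 0 or 1 at the ends. By (O2), the block holds an i.i.d. $\kappa$-regular sample on the interval between them. By (O1), the expected squared length of this interval is at most $C/\rho^2$.

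Apply (11) to each block and concatenate the results. The rank is at most $3\rho\le r$. Since $N/\rho\ge L^\varepsilon$, the expected error is at most

$$
\rho\cdot\frac C{\rho^2M\log L}\le\frac C{rM\log L}.
$$

**Upper bound in (b).** Give the smallest samples $\lfloor N/2\rfloor$ columns and the largest samples the rest. By symmetry, it suffices to treat the smallest $MN_0$ samples, where $N_0\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$, using rank at most $r/2$. Assign them to the columns in increasing order, $M$ per column.

Put $r_0=\lfloor r/50\rfloor$ and $J=\lceil\log_2(N_0/r_0)\rceil$. For large $L$, we have $1\le J\le r_0$. Store the first $r_0$ columns exactly. For $s\in[J]$, let *level $s$* consist of the columns with index in $(2^{s-1}r_0,\ \min(2^sr_0,N_0)]$. Define

$$
\omega_s=\sqrt{s(J+1-s)},\qquad\text{so that}\qquad \omega_s\le r_0,\quad \sum_{s=1}^J\omega_s^{-1}\le4 .
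$$

Cut level $s$ into blocks of width $n_s=\lceil2^s\omega_s\rceil$, allowing the last block to be narrower. Level $s$ has at most $2r_0/\omega_s$ blocks, so there are at most $8r_0$ blocks in all. We reorder within each block and approximate it at rank 3. The total rank is at most $25r_0\le r/2$.

Consider a block of width $n\le\min(n_s,2^sr_0)$ in level $s$, and the interval between its two neighboring order statistics. On the event (O3), its $u$-length is at most $4n/N$, and $\bar u\asymp2^sr_0/N\asymp2^{s-J}$ throughout it. By (13), its length $\lambda$ and its points $x$ satisfy

$$
\lambda\le\frac{Cn}{2^sr_0\sqrt{J+1-s}},\qquad |x|\le C\sqrt{J+1-s}. \tag{14}
$$

Property (14) depends only on the two neighbors, so condition on neighbors that satisfy it. Then $\lambda|x|\le C$, and the restricted Gaussian density is $\kappa$-regular for an absolute $\kappa$.

The function $n^2/\log(2n)$ increases for $n\ge1$, and $\log(2n_s)\ge s\log2$. Hence (11) bounds the conditional expected error of the block by

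$$
\frac{C\,n_s^2}{4^sr_0^2(J+1-s)\,M\log(2n_s)}\le\frac{C\,\omega_s^2}{r_0^2\,(J+1-s)\,sM}=\frac C{r_0^2M}.
$$

Summing over blocks, the expected error restricted to the event (O3) is at most $C/(rM)$. Markov's inequality completes both upper bounds. ∎

### B.6 Proof of Theorem 2.2

Part (a) is Lemma B.2 with $I=[0,1]$, $\Lambda=1$ and $p=1/m$. It gives the lower bounds in (b), because CP has $dnr$ parameters while TT and TR have at most $dnr^2$. A TT is a special TR, so we need upper bounds only for CP and TT.

**Blocks.** Let $1\le\rho\le r$, to be chosen below. For CP, cut mode 1 into $\rho$ intervals of length $\lfloor n/\rho\rfloor$ or $\lceil n/\rho\rceil$. For TT, cut both modes 1 and 3 in this way. This gives $B=\rho$ or $B=\rho^2$ blocks, of at most four shapes.

View each block as a matrix whose $n$ rows are indexed by mode 2. Assign consecutive order statistics to the blocks as in Appendix B.5. Apply Lemma B.1 to each block, with $\kappa=0$ and

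$$
k=\big\lfloor\tfrac1{72}\log_2\lfloor n/\rho\rfloor\big\rfloor\asymp\log n .
$$

Each block's interval has expected squared length at most $C/B^2$. The total expected error is therefore at most $C/(Bn\log n)$. It remains to place the columns so that the tensor ranks are $O(\rho)$.

**Rank of one block.** Index the columns of a block by $(x,v)\in[n_1]\times[n_2]$. Here $x$ is the local index of mode 1, and $v$ enumerates the local indices of modes $3,\dots,d$ lexicographically. For large $n$, we have $k\ge2$ and $n_1\le2n_2$, so $q\le n_2$. Also $w\le8^k\le n_1$.

Place the coding columns on $[w]\times[q]$, with $x$ enumerating the pairs $(\tau,\sigma)$. The ramp columns then form two rectangles, which we number one after the other in row-major order. On each of the three rectangles, each of $1_N,\alpha,\gamma$ has the form $f_1(x)+f_2(x)v$.

The index $v$ is a sum of $d-2$ functions of one mode each. The set $\{v\le q\}$ is a disjoint union of at most $d-2$ product sets. Hence $1_N,\alpha,\gamma$ lie in the span of at most $C_d$ rank-one tensors in modes $1,3,\dots,d$, where $C_d$ depends only on $d$. These tensors depend only on the shape of the block. The approximant of the block is a sum of these tensors, each multiplied by a vector in mode 2.

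**Assembly.** In the CP case, the total rank is at most $C_d\rho$.

In the TT case, the minimal TT ranks equal the ranks of the unfoldings that separate the first $h$ modes from the rest (Oseledets, 2011). The mode-1 factors above depend only on the block's shape and its mode-1 interval, so the first unfolding has rank at most $4C_d\rho$. The factors in modes $3,\dots,d$ depend only on the shape and the mode-3 interval, so the second unfolding obeys the same bound. The factors in modes $4,\dots,d$ depend only on the shape, so later unfoldings have rank at most $4C_d$.

Taking $r_d=4C_d$ and $\rho=\lfloor r/r_d\rfloor$ finishes the proof. ∎

## Appendix C. Benefits and limitations

The analysis has these strengths:

- The bounds on the optimal error match up to constants, including the logarithm.
- The lower bound covers learned or exhaustively searched orderings, and cores of unlimited precision.
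- The optimal ordering is explicit, given the sampling distribution.

It also has these limitations:

- The constants are very large, since Lemma B.1 assumes $\min(M,N)\ge2^{72k}$. We claim no logarithmic gain at practical sizes and report no experiments.
- We measure error against rank. Storing the permutation can take $\lceil\log_2L!\rceil$ bits, as it does for full sorting.
- The entries are assumed i.i.d., which trained weights need not be.
- Theorem 2.1 does not determine the optimum at ranks 1 and 2, at ranks $NL^{-o(1)}$, or for Gaussian data below logarithmic rank.
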